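\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{On the proximal subgradient splitting method\\ without bounded subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The proximal subgradient splitting method minimizes a sum $f+g$ of nonsmooth convex functions on a Hilbert space. Bello Cruz proved its weak convergence under two boundedness assumptions, one on $\partial f$ and one on $\partial g$. We remove both, without changing the method or its exogenous stepsizes. If $f$ is continuous at one point of the domain of $g$, the iterates converge weakly to a solution when there is one, and their norms tend to infinity otherwise. In finite dimension this continuity condition is also necessary. When the effective stepsizes are nonsummable, continuity is not needed: it suffices that $\partial f+\partial g$ have a zero, or that the stepsizes be nonincreasing. An example with $g=\|\cdot\|_1$ shows that some condition of this kind is required. Polyak stepsizes are treated as well.

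\bigskip

\noindent{\bf Keywords:} Convex problems; Forward-backward splitting; Subgradient method; Unbounded subgradients; Weak convergence.

\medskip

\noindent{\bf Mathematics Subject Classification:} 65K05, 90C25, 90C30.
\end{abstract}

\section{Introduction}

This paper concerns the hypotheses under which forward-backward splitting solves the nonsmooth problem
\begin{equation}\label{prob}
\min\; F(x):=f(x)+g(x)\;\mbox{ s.t. }\;x\in\HH.
\end{equation}
Here $\HH$ is a real Hilbert space and $f,g:\HH\to\RR\cup\{+\infty\}$ are proper, lower semicontinuous and convex, with $D:=\dom(f)\cap\dom(g)\ne\emptyset$. We write $s_*\ge-\infty$ for the optimal value and $S_*$ for the solution set, which may be empty. Two standard instances are constrained minimization, where $g$ is the indicator function $\delta_C$ of a closed convex set, and sparse regularization, where $g$ is a multiple of $\|\cdot\|_1$.

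Let $\prox_{g}(z)$ be the minimizer of $g+\frac12\|\cdot-z\|^2$. The \emph{Proximal Subgradient Splitting Method} is the iteration
\begin{equation}\label{PSS}
x^{k+1}=\prox_{\alpha_kg}(x^k-\alpha_ku^k),\qquad u^k\in\partial f(x^k),\quad \alpha_k>0.
\end{equation}
Its stepsizes are called \emph{exogenous} if
\begin{equation}\label{exo}
\alpha_k=\frac{\beta_k}{\max\{1,\|u^k\|\}},\qquad \sum_{k=0}^\infty\beta_k^2<+\infty,\qquad\sum_{k=0}^\infty\beta_k=+\infty.
\end{equation}
Extending the work of Alber, Iusem and Solodov \cite{AIS} on the case $g=\delta_C$, Bello Cruz \cite[Theorem 2.7]{BC} proved three statements about \eqref{PSS}--\eqref{exo}. First, $\liminf_kF(x^k)=s_*$. Second, if $S_*\neq\emptyset$, then $F(x^k)\to s_*$ and $(x^k)$ converges weakly to a solution. Third, if $S_*=\emptyset$, then $(x^k)$ is unbounded. He assumes that $\partial f$ is bounded on bounded subsets of $\dom(g)$ (Assumption {\bf A1}), and that $\partial g$ has a uniformly bounded selection on $\dom(g)$ (Assumption {\bf A2}).

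Both assumptions are restrictive. {\bf A2} forces $g$ to be Lipschitz on its domain. Hence, contrary to a remark in \cite{BC}, it fails for $g(x)=x^2$ on $\RR$ and for $g=\|\cdot\|_1$ on $\ell_2$. {\bf A1} can fail for a function that is continuous on all of $\HH$, such as $\sum_{i\ge1}x_i^{2i}$ on $\ell_2$.

The other results known to us keep hypotheses of this type or concern averages. Passty \cite{Passty} proved weak convergence of weighted averages of the forward-backward iterates for monotone operators, with $(u^k)$ bounded; see \cite{LN} for extended sums. The inexact methods of D\'iaz Mill\'an and Pent\'on Machado \cite{DP} and the last-iterate estimates of Lin, Rosasco, Villa and Zhou \cite{LRVZ} use bounds on the subgradients of both functions. A general $g$ is allowed in the estimates for function values of \cite{DSST,LZ}, whose rates require Lipschitz-type conditions on $f$. Bianchi and Hachem \cite{BH} prove convergence of the iterates of a stochastic version in $\RR^n$, assuming among other things linear growth of the explicit part and $\alpha_{k+1}/\alpha_k\to1$. The recent weak convergence theorems of Pischke \cite{Pischke} are for schemes in which every step is proximal.

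Our aim is to do without any bound or growth condition on either subdifferential. The main result, Theorem \ref{main}, replaces {\bf A1} and {\bf A2} by the continuity of $f$ at a single point of $\dom(g)$, and it improves unboundedness to $\|x^k\|\to+\infty$ when $S_*=\emptyset$. Theorem \ref{necessary} shows that this hypothesis is necessary in finite dimension, and whenever $\dom(f)$ has interior points. The values $F(x^k)$ still converge under {\bf A1} alone (Corollary \ref{A1only}). Without {\bf A1} they can be unbounded (Example \ref{spikes}), but the iterates approach every sublevel set above the optimal one, and an ergodic sequence keeps the rate found in \cite{BC}.

Behind these results is Theorem \ref{general}, which assumes no continuity and applies whenever $\sum_k\alpha_k=+\infty$. It gives a nonergodic form of Passty's theorem for subdifferentials. For nonincreasing stepsizes, or in finite dimension, it asks nothing of problem \eqref{prob} except that it be solvable. Theorem \ref{counter} shows that solvability alone is not enough for general stepsizes in infinite dimension.

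The following subsection lists the hypotheses and proves an extension of Opial's lemma. Section \ref{sec2} studies the method with general, exogenous and Polyak stepsizes, in this order. Section \ref{sec3} discusses the scope of the results.

\subsection{Assumptions and Preliminaries}

We put $\NN:=\{0,1,\dots\}$ and $\LL(s):=\{x\in\HH:F(x)\le s\}$, and $\BB[x;r]$ is the closed ball with center $x$ and radius $r$. None of the following conditions is a standing assumption. The first two are those of \cite{BC}.

\medskip
\noindent{\bf A1.} $\partial f(x)\ne\emptyset$ for $x\in\dom(g)$, and $\partial f$ is bounded on each bounded subset of $\dom(g)$.

\noindent{\bf A2.} For some $\rho\ge0$, $\partial g(x)$ meets $\BB[0;\rho]$ at every $x\in\dom(g)$.

\noindent{\bf Q.} $f$ is finite and continuous at some point of $\dom(g)$.

\noindent{\bf M.} For some $\kappa\ge0$, we have $f(x)+g(y)\ge s_*-\kappa\|x-y\|$ for all $x,y\in D$.

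\noindent{\bf R.} For some $\theta>0$, the set $I_\theta:=\{k:\alpha_{k+1}<\theta\alpha_k\}$ satisfies $\sum_{k\in I_\theta}\alpha_k<+\infty$.
\medskip

Condition {\bf R} concerns only the stepsizes. It holds if $\inf_k\alpha_{k+1}/\alpha_k>0$. It also holds if $(\alpha_k)$ is nonincreasing, or merely of bounded variation, since $\alpha_k<2(\alpha_k-\alpha_{k+1})$ on $I_{1/2}$.

We use the following standard properties \cite{BauC}. A proper lower semicontinuous convex function is weakly lower semicontinuous and has a continuous affine minorant. On the interior of its domain it is continuous and its subdifferential is locally bounded. Under {\bf Q}, $\partial F=\partial f+\partial g$. The map $\prox_{\alpha g}$ is nonexpansive, and $\prox_{\alpha g}(x)\to x$ as $\alpha\downarrow0$ for $x\in\dom(g)$. The affine minorants provide a constant $c>0$, fixed from now on, with
\begin{equation}\label{minor}
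f(x)+g(y)\ge-c\,(1+\|x\|)-c\,\|x-y\|\qquad\mbox{for all }x,y\in\HH.
\end{equation}

The next lemma shows that {\bf M} is a mild requirement.

\begin{lemma}\label{M}
Let $x_*\in S_*$. Then {\bf M} holds in each of the following cases:
\begin{itemize}
\item[\bf(a)] $0\in\partial f(x_*)+\partial g(x_*)$, as happens under {\bf Q};
\item[\bf(b)] $\HH$ is finite dimensional;
\item[\bf(c)] the restriction of $f$ or of $g$ to $D$ is Lipschitz near $x_*$, as happens under {\bf A1} and under {\bf A2}.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(a)} If $v\in\partial f(x_*)$ and $-v\in\partial g(x_*)$, then $f(x)+g(y)\ge s_*+\la v,x-y\ra$.

{\bf(b)} The subdifferential sum rule holds for proper convex functions on $\RR^n$, closed or not, whose domains have a common relative interior point \cite[Theorem 23.8]{R70}. The functions $f+\delta_D$ and $g+\delta_D$ have the same domain, so the argument of {\bf(a)} applies to them.

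{\bf(c)} Let $\kappa$ be the Lipschitz constant. For $x,y\in D$ put $x_t:=x_*+t(x-x_*)$ and $y_t:=x_*+t(y-x_*)$. For small $t>0$,
$$s_*-\kappa t\|x-y\|\le f(x_t)+g(y_t)\le(1-t)s_*+t[f(x)+g(y)].$$
Subtract $(1-t)s_*$ and divide by $t$.
\end{proof}

Two classical tools will be needed; see \cite[Lemmas 5.31 and 2.47]{BauC} and \cite{Opial}.

\begin{fact}\label{fact}
{\bf(a)} Let $a_k,b_k,\mu_k,\epsilon_k\ge0$ satisfy $a_{k+1}+b_k\le(1+\mu_k)a_k+\epsilon_k$, with $(\mu_k)$ and $(\epsilon_k)$ summable. Then $(a_k)$ converges and $(b_k)$ is summable.

\noindent{\bf(b)} Let $\emptyset\ne S\subseteq\HH$. If $(\|x^k-x\|)$ converges for every $x\in S$ and all weak accumulation points of $(x^k)$ lie in $S$, then $(x^k)$ converges weakly to a point of $S$.
\end{fact}

Without bounded subgradients, we shall be able to identify weak accumulation points only along a certain set $J$ of indices. The following extension of Fact \ref{fact}(b) fills the gaps of $J$. Its last step, the passage to the closed affine hull, is familiar from the theory of Opial sequences \cite{AB}.

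\begin{lemma}\label{gaps}
Let $\emptyset\ne S\subseteq D$, let $(x^k)$ be a sequence in $D$ and let $J\subseteq\NN$ be infinite. Suppose that
\begin{itemize}
\item[\rm(i)] $(\|x^k-x\|)$ converges for every $x\in S$;
\item[\rm(ii)] all weak accumulation points of $(x^k)_{k\in J}$ lie in $S$;
\item[\rm(iii)] for every $x\in D$ there are $\epsilon_k\ge0$ with $\epsilon_k\to0$, $\sum_{k\notin J}\epsilon_k<+\infty$ and $\|x^{k+1}-x\|^2\le\|x^k-x\|^2+\epsilon_k$ for all $k$.
\end{itemize}
Then the whole sequence $(x^k)$ converges weakly to a point of $S$.
\end{lemma}
\begin{proof}
By Fact \ref{fact}(b), $(x^k)_{k\in J}$ converges weakly to some $\bar x\in S$. Fix $x\in D$ and put
$$a_k:=\|x^k-x\|^2=\|x^k-\bar x\|^2-2\la x^k-\bar x,x-\bar x\ra+\|x-\bar x\|^2.$$
Along $J$, $a_k$ tends to $a:=\lim_k\|x^k-\bar x\|^2+\|x-\bar x\|^2$. If $m<n$ are consecutive elements of $J$ and $m\le k\le n$, then (iii) gives
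$$a_n-\tau_m\le a_k\le a_m+\tau_m,\qquad\mbox{where }\ \tau_m:=\epsilon_m+\sum_{i>m,\;i\notin J}\epsilon_i\to0 .$$
So $a_k\to a$ along all of $\NN$, which means that $\la x^k-\bar x,x-\bar x\ra\to0$. Since $(x^k)$ is bounded, $\la x^k-\bar x,v\ra\to0$ for every $v$ in the closed linear span $V$ of $D-\bar x$. For $v\in V^\perp$ this product vanishes, because $x^k\in D$.
\end{proof}

\section{The Proximal Subgradient Splitting Method}\label{sec2}

We first derive estimates that are valid for any stepsizes, and then a general convergence theorem. The method under study is the following.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf PSS Method}

{\bf Initialization Step.} Choose $x^0\in\dom(g)$.

{\bf Iterative Step.} Choose $u^k\in\partial f(x^k)$ and $\alpha_k>0$, and compute $x^{k+1}$ by \eqref{PSS}.
\end{minipage}}\end{center}

Throughout, $(x^k)$ is any infinite sequence produced in this way, with an arbitrary choice of subgradients. Such a sequence lies in $D$. We write
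$$\beta_k:=\alpha_k\max\{1,\|u^k\|\},\qquad \sigma_k:=\sum_{i=0}^k\alpha_i,\qquad d_k:=\|x^{k+1}-x^k\|,\qquad\varphi_k:=f(x^k)+g(x^{k+1}),$$
in agreement with \eqref{exo}. The optimality condition of the proximal step is
$$\bar w^{k+1}:=\frac{x^k-x^{k+1}}{\alpha_k}-u^k\in\partial g(x^{k+1}).$$
Consequently, for $x\in\dom(g)$,
\begin{align}
\|x^{k+1}-x\|^2+d_k^2&=\|x^k-x\|^2+2\alpha_k\la u^k+\bar w^{k+1},x-x^{k+1}\ra\nonumber\\
&\le\|x^k-x\|^2+2\alpha_k\left[\la u^k,x-x^{k+1}\ra+g(x)-g(x^{k+1})\right].\label{three}
\end{align}
Taking $x=x^k$ and adding $f(x^{k+1})\le f(x^k)+\|u^{k+1}\|d_k$, we also get
\begin{equation}\label{ascent}
F(x^{k+1})-F(x^k)\le2Ld_k-\frac{d_k^2}{\alpha_k}\le L^2\alpha_k\qquad\mbox{if }\|u^k\|,\|u^{k+1}\|\le L.
\end{equation}

The mixed value $\varphi_k$ is the quantity that one step naturally controls, as in \cite{DSST}. The role of {\bf A2} in \cite{BC} is to convert it into $F(x^k)$. We avoid this conversion.

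\begin{lemma}\label{step}
Let $k\in\NN$, $s\in\RR$ and $\kappa\ge0$ satisfy $\varphi_k\ge s-\kappa d_k$. Then, for $x\in\dom(g)$ and $y\in\dom(f)$,
$$\|x^{k+1}-x\|^2+\tfrac12d_k^2\le\|x^k-x\|^2+2\alpha_k\left[f(y)+g(x)-s-\la u^k,y-x\ra\right]+2(\beta_k+\kappa\alpha_k)^2 .$$
\end{lemma}
\begin{proof}
The subgradient inequality gives
$$\la u^k,x-x^{k+1}\ra\le f(y)-f(x^k)-\la u^k,y-x\ra+\|u^k\|d_k.$$
Insert this in \eqref{three}. Then use $-\varphi_k\le-s+\kappa d_k$, $\alpha_k\|u^k\|\le\beta_k$ and $2(\beta_k+\kappa\alpha_k)d_k\le2(\beta_k+\kappa\alpha_k)^2+\frac12d_k^2$.
\end{proof}

Unless stated otherwise we apply the lemma with $y=x\in D$, so that the bracket equals $F(x)-s$. By \eqref{minor} and the subgradient inequalities, three lower bounds of the required form are available:
\begin{align}
\varphi_k&\ge-c(1+\|x^k\|)-c\,d_k,\label{P1}\\
\varphi_k&\ge F(x^{k+1})-\|u^{k+1}\|d_k,\label{P2}\\
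\varphi_k&\ge F(x^k)-\|w\|d_k\qquad\mbox{for }w\in\partial g(x^k).\label{P3}
\end{align}

\begin{lemma}\label{sum}
Suppose that $\sum_k\beta_k^2<+\infty$. Let $x\in D$ and let $I\subseteq\NN$ satisfy $\sum_{k\in I}\alpha_k<+\infty$. Suppose that for $k\notin I$ there are $e_k,\kappa_k\ge0$ with
$$\varphi_k\ge F(x)+e_k-\kappa_k(1+\|x^k\|)d_k,\qquad\sum_{k\notin I}\alpha_k^2\kappa_k^2<+\infty.$$
Then $(\|x^k-x\|)$ converges, $\sum_kd_k^2<+\infty$ and $\sum_{k\notin I}\alpha_ke_k<+\infty$.
\end{lemma}
\begin{proof}
Put $e_k:=0$ for $k\in I$. Apply Lemma \ref{step} with the assumed bound if $k\notin I$, and with \eqref{P1} if $k\in I$. This yields
$$\|x^{k+1}-x\|^2+\tfrac12d_k^2+2\alpha_ke_k\le\|x^k-x\|^2+\epsilon_k(1+\|x^k\|)^2,$$
where $\epsilon_k:=2(\beta_k+\kappa_k\alpha_k)^2$ for $k\notin I$, and $\epsilon_k:=2\alpha_k(|F(x)|+c)+2(1+c)^2\beta_k^2$ for $k\in I$. The sequence $(\epsilon_k)$ is summable, and $(1+\|x^k\|)^2\le2(1+\|x\|)^2+2\|x^k-x\|^2$. Hence Fact \ref{fact}(a) applies.
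\end{proof}

For the next results the stepsizes are required to satisfy
\begin{equation}\label{steps}
\sum_{k=0}^\infty\alpha_k=+\infty\qquad\mbox{and}\qquad\sum_{k=0}^\infty\beta_k^2<+\infty.
\end{equation}

\begin{lemma}\label{good}
Assume \eqref{steps}, and let $s>s_*$ and $\varepsilon>0$. Then the set $G:=\{k:\varphi_k\le s,\ d_k\le\varepsilon\}$ is infinite, and there is $K>0$ such that
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+K\beta_k^2(1+\|x^k\|)^2\qquad\mbox{for all }k\notin G,\ x\in\LL(s).$$
\end{lemma}
\begin{proof}
Put $c_1:=c+(|s|+c)/\varepsilon$. For $k\notin G$ we have $\varphi_k\ge s-c_1(1+\|x^k\|)d_k$. This is clear if $\varphi_k>s$, and it follows from \eqref{P1} if $d_k>\varepsilon$. Lemma \ref{step} now gives the inequality with $K:=2(1+c_1)^2$.

Suppose that $G$ is finite, and take $x$ with $F(x)<s$. Lemma \ref{sum}, with $I=G$, $e_k=s-F(x)$ and $\kappa_k=c_1$, gives $\sum_k\alpha_k<+\infty$, contrary to \eqref{steps}.
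\end{proof}

We can now prove the general convergence theorem.

\begin{theorem}\label{general}
Let $(x^k)$ be generated by {\bf PSS Method} with stepsizes satisfying \eqref{steps}.
\begin{itemize}
\item[\bf(a)] If $S_*\ne\emptyset$ and {\bf M} or {\bf R} holds, then $(x^k)$ converges weakly to a point of $S_*$. In particular, this is so for a solvable problem if $\partial f+\partial g$ has a zero, or $\dim\HH<\infty$, or $(\alpha_k)$ is nonincreasing.
\item[\bf(b)] If $S_*=\emptyset$, then $(x^k)$ is unbounded.
\item[\bf(c)] If {\bf A2} or {\bf R} holds, then $\liminf_kF(x^k)=s_*$. If $(u^k)$ is bounded, then $\lim_kF(x^k)=s_*$.
\end{itemize}
\end{theorem}
\begin{proof}
We start with an observation. Suppose that along a subsequence $x^k\rightharpoonup\bar x$, $d_k\to0$ and $\limsup\varphi_k\le s_*$. Then also $x^{k+1}\rightharpoonup\bar x$ along it, so that
\begin{equation}\label{lsc}
F(\bar x)\le\liminf f(x^k)+\liminf g(x^{k+1})\le s_*,\qquad\mbox{that is, }\ \bar x\in S_*.
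\end{equation}

{\bf(a)} Under {\bf M}, put $I:=\emptyset$ and $\kappa_k:=\kappa$. Under {\bf R}, put $I:=I_\theta$ and $\kappa_k:=\|u^{k+1}\|$, and note that $\alpha_k\kappa_k\le\beta_{k+1}/\theta$ for $k\notin I$. In both cases $\sum_{k\notin I}\alpha_k^2\kappa_k^2<+\infty$. Moreover
$$e_k:=\varphi_k+\kappa_kd_k-s_*\ge0,$$
by {\bf M} in the first case and by \eqref{P2} in the second. Lemma \ref{sum} shows that $(\|x^k-x\|)$ converges for every $x\in S_*$, and that
\begin{equation}\label{sums}
\sum_kd_k^2<+\infty,\qquad\sum_{k\notin I}\alpha_ke_k<+\infty.
\end{equation}

Choose positive numbers $\tau_k\to0$ with $\sum_{k\notin I}\alpha_ke_k/\tau_k<+\infty$, which is possible for any convergent series of nonnegative terms. Let $J:=\{k\notin I:e_k\le\tau_k\}$. Then $\sum_{k\notin J}\alpha_k<+\infty$, so $J$ is infinite. Since $\varphi_k\le s_*+\tau_k$ on $J$, \eqref{lsc} shows that all weak accumulation points of $(x^k)_{k\in J}$ lie in $S_*$.

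Finally, $(x^k)$ is bounded. So Lemma \ref{step} and \eqref{P1} give, for each $x\in D$, a constant $C_x>0$ with
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+C_x(\alpha_k+\beta_k^2)\qquad\mbox{for all }k.$$
The last term tends to zero and is summable outside $J$. Lemma \ref{gaps}, with $S=S_*$, proves weak convergence. The particular cases follow from Lemma \ref{M} and the comments on {\bf R}.

{\bf(b)} Letting $s\downarrow s_*$ and $\varepsilon\downarrow0$ in Lemma \ref{good}, we find a subsequence along which $d_k\to0$ and $\limsup\varphi_k\le s_*$. If $(x^k)$ were bounded, \eqref{lsc} would produce a solution.

{\bf(c)} Suppose that $\liminf_kF(x^k)>s>F(x)$ for some $s\in\RR$ and $x\in D$. By \eqref{P3} or \eqref{P2}, we have $\varphi_k\ge s-\kappa_kd_k$ outside a finite set $I$, where $\kappa_k:=\rho$ under {\bf A2} and $\kappa_k:=\|u^{k+1}\|$ in the other two cases. Under {\bf R}, add $I_\theta$ to $I$. Lemma \ref{sum} with $e_k=s-F(x)$ then contradicts \eqref{steps}. Hence $\liminf_kF(x^k)=s_*$ in all three cases.

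Now let $\|u^k\|\le L$ for all $k$. Fix $s>s_*$ and put $h_k:=\max\{F(x^k)-s,0\}$. For large $n$, let $m\le n$ be the last index with $h_m=0$; then $m\to\infty$ as $n\to\infty$. By \eqref{ascent},
$$h_{k+1}^2-h_k^2\le2h_{k+1}(h_{k+1}-h_k)\le2L^2\alpha_kh_{k+1}.$$
For $m\le k<n$ we have $h_{k+1}\le F(x^{k+1})-F(x^m)$. Summing Lemma \ref{step} over these $k$, with \eqref{P2} and $x=x^m$, we obtain
$$h_n^2\le2L^2\sum_{k=m}^{n-1}\alpha_kh_{k+1}\le2L^2(1+L)^2\sum_{k\ge m}\beta_k^2\to0.$$
Thus $\limsup_kF(x^k)\le s$ for every $s>s_*$.
\end{proof}

Comparison with an earlier iterate, as in the last paragraph, is a device of last-iterate analysis \cite{SZ,LRVZ}. For Lipschitz $f$, quantitative bounds on $F(x^k)-s_*$ are given in \cite{LZ}.

The alternative ``{\bf M} or {\bf R}'' cannot be deleted from Theorem \ref{general}(a), even for $\ell_1$-regularization.

\begin{theorem}\label{counter}
Let $\HH=\ell_2(\NN)$ and $g=\|\cdot\|_1$. There is a proper lower semicontinuous convex $f$, with $\dom(g)\subseteq\dom(f)$ and $S_*\ne\emptyset$, for which {\bf PSS Method} generates a bounded sequence that satisfies \eqref{exo} and \eqref{steps} and does not converge weakly.
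\end{theorem}
\begin{proof}
\emph{Parameters.} For $j=1,2,\dots$ put $\mu_j:=10^{-j}$, and choose positive integers $N_j,n_j$ recursively as follows. Let $\Lambda_j:=4+\sum_{i<j}n_i$. First take $N_j$ so large that $b_j:=2/(\mu_jN_j)$ satisfies the first inequality below. Then take $n_j$ so large that $a_j:=3\mu_j/n_j$ satisfies the other two:
\begin{equation}\label{param}
N_jb_j^2\Lambda_j\le2^{-j},\qquad a_j\le b_j,\qquad(N_j+1)a_j^2(\Lambda_j+4n_j)\le2^{-j}.
\end{equation}

\emph{The function.} Split $\{1,2,\dots\}$ into consecutive blocks $E_1,E_2,\dots$ with $|E_j|=n_j$. For $x=(x_0,x_1,\dots)$ let $q_j(x):=\sum_{i\in E_j}x_i$ and $p_j(x):=x_0+\sum_{i<j}q_i(x)$. Define continuous affine functions
$$A_j(x):=-p_j(x)-\mu_j\left[2+(-1)^j(x_0-1)\right],\qquad B_j(x):=-p_j(x)-2q_j(x),$$
and set $f:=\sup_j\max\{A_j,B_j\}$. For $x\in\dom(g)$, both $A_j(x)$ and $B_j(x)$ tend to $-\sum_ix_i$. So $f(x)$ is finite and $F(x)\ge0$. Since $F(0)=0$, we have $0\in S_*$.

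\emph{Active pieces.} For $t\in[0,2]$ and $\xi\ge0$, let $X_j(t,\xi)$ be the vector that is constant on each block and has
$$x_0=t,\qquad q_i=\mu_i/2\ \ (i<j),\qquad q_j=\xi,\qquad q_i=0\ \ (i>j).$$
At this point the bracket in each $A_i$ lies in $[1,3]$, and $p_j-p_i\le\frac59\mu_i$ for $i<j$. Therefore, at this point,
\begin{align*}
&\max\{A_i,B_i\}+p_j\le-\tfrac49\mu_i<-3\mu_j\qquad(i<j),\\
&A_j+p_j\in[-3\mu_j,-\mu_j],\qquad B_j+p_j=-2\xi,\\
&\max\{A_i,B_i\}+p_j=-\xi\qquad(i>j).
\end{align*}
It follows that $\nabla B_j\in\partial f(X_j(t,0))$ and $\nabla A_j\in\partial f(X_j(t,3\mu_j))$.

These gradients have nonpositive entries and the points have nonnegative entries. So \eqref{PSS} acts coordinatewise by $x_i\mapsto\max\{x_i-\alpha u_i-\alpha,0\}$, and two kinds of step are available:
\begin{align*}
\mbox{(B)}&\quad X_j(t,0)\mapsto X_j(t,n_j\alpha)&&\mbox{with }u=\nabla B_j\mbox{ and any }\alpha>0;\\
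\mbox{(A)}&\quad X_j(t,3\mu_j)\mapsto X_j(t+2(-1)^j/N_j,\,0)&&\mbox{with }u=\nabla A_j\mbox{ and }\alpha=b_j.
\end{align*}
In (A) we assume that the new value of $t$ lies in $[0,2]$, and we use that the entries in $E_j$ equal $a_j\le b_j$.

\emph{The sequence.} Phase $j$ starts at $X_j(1-(-1)^j,0)$. It first repeats $N_j$ times a step (B) with $\alpha=a_j$ followed by a step (A). This moves $t$ to the opposite end of $[0,2]$. It ends with one step (B) with $\alpha=a_j/6$, which leads to $X_j(t,\mu_j/2)=X_{j+1}(t,0)$. This is the starting point of phase $j+1$.

The resulting sequence is bounded. Its coordinate $x_0$ takes each of the values $0$ and $2$ infinitely often, so it does not converge weakly. We have $\sum_k\beta_k\ge\sum_k\alpha_k\ge\sum_jN_jb_j=+\infty$. Finally $\|\nabla A_j\|^2\le\Lambda_j$ and $\|\nabla B_j\|^2\le\Lambda_j+4n_j$, so \eqref{param} gives $\sum_k\beta_k^2\le2$.
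\end{proof}

\subsection{Exogenous stepsizes}

Rule \eqref{exo} does not by itself imply \eqref{steps}, because large subgradients could make $(\alpha_k)$ summable. One point of continuity prevents this. The proof tests $u^k$ against a ball, as in the classical proofs of local boundedness of monotone operators \cite{R69}.

\begin{lemma}\label{stall}
Suppose that $\sum_k\beta_k^2<+\infty$.
\begin{itemize}
\item[\bf(a)] If {\bf Q} holds and $(x^k)$ is bounded, there is $C>0$ with $\sum_{i=0}^k\beta_i\le C(1+\sigma_k)$ for all $k$.
\item[\bf(b)] If {\bf Q} or {\bf A1} holds and $\sum_k\beta_k=+\infty$, then $\sum_k\alpha_k=+\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(a)} Take $z\in\dom(g)$ and $r>0$ such that $f$ is bounded above on $\BB[z;r]$. Apply Lemma \ref{step} and \eqref{P1} with $x=z$ and with $y\in\BB[z;r]$ such that $\la u^k,y-z\ra=r\|u^k\|$. For a constant $C'$ independent of $k$,
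$$2r\alpha_k\|u^k\|\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+C'(\alpha_k+\beta_k^2).$$
Sum these inequalities and use $\beta_k\le\alpha_k+\alpha_k\|u^k\|$.

{\bf(b)} Suppose that $\sum_k\alpha_k<+\infty$. Lemma \ref{sum} with $I=\NN$ shows that $(x^k)$ is bounded. Then $\sum_k\beta_k<+\infty$, by {\bf(a)} under {\bf Q} and by the boundedness of $(u^k)$ under {\bf A1}. This is a contradiction.
\end{proof}

The following is the main result of the paper.

\begin{theorem}\label{main}
Suppose that $f$ is finite and continuous at some point of $\dom(g)$, and let $(x^k)$ be generated by {\bf PSS Method} with the exogenous stepsizes \eqref{exo}.
\begin{itemize}
\item[\bf(a)] For every real $s>s_*$, $\ \displaystyle\lim_{k\to\infty}\frac{\dist(x^k,\LL(s))}{1+\|x^k\|}=0$.
\item[\bf(b)] If $S_*\ne\emptyset$, then $(x^k)$ converges weakly to a point of $S_*$, and $\dist(x^k,\LL(s))\to0$ for every $s>s_*$.
\item[\bf(c)] If $S_*=\emptyset$, then $\|x^k\|\to+\infty$.
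\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{stall}(b), \eqref{steps} holds.

{\bf(a)} Take a point where $F<s$, and move it slightly towards a point of $\dom(g)$ at which $f$ is continuous. By convexity we obtain $z\in\dom(g)\cap{\rm int}\,\dom(f)$ with $F(z)<s$. Hence there is $r>0$ such that
\begin{equation}\label{ball}
f(y)+g(z)\le s\qquad\mbox{for all }y\in\BB[z;r].
\end{equation}
Fix $\tau\in(0,\frac14)$, and let $G$ and $K$ be given by Lemma \ref{good} with $\varepsilon:=\tau r$. For large $n$, let $m$ be the largest element of $G$ below $n$. Since $G$ is infinite, $K\sum_{k>m}\beta_k^2\le\tau^2$ once $n$ is large enough. Define
$$p:=\frac{x^{m+1}+\tau z}{1+\tau}=\frac{x^m+\tau y}{1+\tau},\qquad\mbox{where }\ y:=z+\frac{x^{m+1}-x^m}{\tau}\in\BB[z;r].$$
Use the convexity of $g$ in the first expression and that of $f$ in the second. With \eqref{ball} this gives $F(p)\le(\varphi_m+\tau s)/(1+\tau)\le s$. Note also that $x^{m+1}-p=\tau(p-z)$.

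Let $\omega:=\max_{m<k\le n}\|x^k-p\|$. No index strictly between $m$ and $n$ belongs to $G$. Summing the inequality of Lemma \ref{good} with $x=p$ therefore yields
$$\omega^2\le\tau^2\|p-z\|^2+\tau^2(1+\|p\|+\omega)^2.$$
Take square roots and use $\|p\|\le\|x^n\|+\omega$ to get $\omega\le\tau(1+\|z\|+2\|x^n\|+3\omega)$. Since $\tau<\frac14$,
$$\dist(x^n,\LL(s))\le\omega\le4\tau\,(2+\|z\|)(1+\|x^n\|)$$
for all large $n$. The point $z$ does not depend on $\tau$, so the claim follows.

{\bf(b)} Condition {\bf M} holds by Lemma \ref{M}(a), so Theorem \ref{general}(a) gives weak convergence. In particular $(x^k)$ is bounded, and {\bf(a)} gives the second assertion.

{\bf(c)} Otherwise some subsequence is bounded and converges weakly to a point $\bar x$. The sets $\LL(s)$ are weakly closed, so {\bf(a)} shows that $\bar x\in\LL(s)$ for every $s>s_*$. Then $\bar x\in S_*$, a contradiction.
\end{proof}

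The theorem of Bello Cruz is recovered in full, with {\bf A2} used only for the lower limit of the values of a problem without solutions.

\begin{corollary}\label{A1only}
Assume {\bf A1} and \eqref{exo}. If $S_*\ne\emptyset$, then $F(x^k)\to s_*$ and $(x^k)$ converges weakly to a point of $S_*$. If $S_*=\emptyset$, then $(x^k)$ is unbounded, and $\liminf_kF(x^k)=s_*$ provided that {\bf A2} also holds.
\end{corollary}
\begin{proof}
Combine Lemmas \ref{stall}(b) and \ref{M}(c) with Theorem \ref{general}. When $S_*\ne\emptyset$, the sequence $(x^k)$ is bounded, and hence so is $(u^k)$.
\end{proof}

The order of convergence in \cite[Corollary 2.8]{BC} also survives without {\bf A1} and {\bf A2}, if a point of continuity is included in the average.

\begin{corollary}\label{rate}
Assume \eqref{exo} and $S_*\ne\emptyset$, and let $f$ be finite and continuous at $z\in\dom(g)$. Then
$$\hat x^k:=\frac{z+\sum_{i=0}^k\alpha_ix^{i+1}}{1+\sigma_k}\qquad\mbox{satisfies}\qquad F(\hat x^k)-s_*=\mathcal O\bigg(\Big(\sum_{i=0}^k\beta_i\Big)^{-1}\bigg).$$
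\end{corollary}
\begin{proof}
Let $f\le\mu$ on $\BB[z;r]$. Since {\bf M} holds, \eqref{sums} is valid with $I=\emptyset$ and with numbers $e_i\ge\max\{\varphi_i-s_*,0\}$. By the Cauchy--Schwarz inequality $\sum_i\alpha_id_i<+\infty$, so there is $m$ with $\sum_{i\ge m}\alpha_id_i\le r$. For $k\ge m$ put $y^k:=z+\sum_{i=m}^k\alpha_i(x^{i+1}-x^i)\in\BB[z;r]$. Then
$$(1+\sigma_k)\hat x^k=y^k+\sum_{i<m}\alpha_ix^{i+1}+\sum_{i=m}^k\alpha_ix^i.$$
Apply the convexity of $f$ to this expression, and that of $g$ to the definition of $\hat x^k$. We get
$$(1+\sigma_k)[F(\hat x^k)-s_*]\le\mu+g(z)-s_*+\sum_{i<m}\alpha_i[F(x^{i+1})-s_*]+\sum_{i\ge m}\alpha_ie_i .$$
The right side is finite and independent of $k$. Lemma \ref{stall}(a) completes the proof.
\end{proof}

We now show that the hypothesis of Theorem \ref{main} is the exact one.

\begin{theorem}\label{necessary}
Suppose that $\dim\HH<\infty$ or ${\rm int}\,\dom(f)\ne\emptyset$. Suppose also that $\partial f(x)\ne\emptyset$ for all $x\in\dom(g)$ and that $S_*\neq\emptyset$. Fix $x^0\in\dom(g)\setminus S_*$ and $(\beta_k)$ as in \eqref{exo}. Then {\bf PSS Method} converges weakly to a solution for every choice of subgradients if and only if {\bf Q} holds.
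\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{main}(b). Suppose that {\bf Q} fails, so that $\dom(g)$ is contained in $\dom(f)$ and misses its interior. There is $v\ne0$ with
$$\la v,y-x\ra\le0\qquad\mbox{for all }y\in\dom(f),\ x\in\dom(g).$$
If ${\rm int}\,\dom(f)\neq\emptyset$, this is the separation theorem. Otherwise $\HH$ is finite dimensional and $\dom(f)$ lies in a hyperplane, and we take a normal vector.

It follows that $\la v,\cdot\ra$ is constant on $\dom(g)$. Moreover, if $u\in\partial f(x^k)$ and $\lambda\ge0$, then $u^k:=u+\lambda v\in\partial f(x^k)$. With this choice,
$$x^{k+1}=\prox_{\alpha_kg}(x^k-\alpha_ku),\qquad\alpha_k=\frac{\beta_k}{\max\{1,\|u+\lambda v\|\}}.$$
As $\lambda\to+\infty$ we have $\alpha_k\to0$ and $x^{k+1}\to x^k$. So at each step we can arrange that $d_k\le2^{-k-2}\dist(x^0,S_*)$. The sequence then stays in the ball $\BB[x^0;\frac12\dist(x^0,S_*)]$, which is weakly closed and contains no solution.
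\end{proof}

The conclusion $F(x^k)\to s_*$ of Corollary \ref{A1only} cannot be added to Theorem \ref{main}(b), even in the plane and under {\bf A2}.

\begin{example}\label{spikes}
Let $C$ be the closed unit disc of $\RR^2$, $g=\delta_C$ and $v=(1,0)$. Let $\beta_k\in(0,1)$ be as in \eqref{exo}. Starting from $x^0=(0,1)$, put
$$x^{k+1}:=(1-\beta_k)x^k\ \mbox{ if }\|x^k\|=1,\qquad x^{k+1}:={\bf P}_C(x^k-\beta_kv)\ \mbox{ otherwise},$$
where ${\bf P}_C$ is the projection onto $C$. The set $T:=\{k:\|x^k\|=1\}$ is infinite, because $\sum_k\beta_k=+\infty$. The second coordinate of $x^k$ is positive and nonincreasing, and it decreases strictly at each step $k\in T$. Hence, for $k\in T$, the distance from $x^k$ to $\{x^i:i\ne k\}\cup\{0,-v\}$ is positive; call it $3r_k$. Define
$$h_k(x):=k+2(k+1)r_k^{-2}\left(\la x^k,x\ra-1\right),\qquad f:=\max\Big\{\la v,\cdot\ra,\ \sup_{k\in T}h_k\Big\}.$$

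For $x\in C$ and $k\in T$ we have $1-\la x^k,x\ra\ge\frac12\|x-x^k\|^2$. So $h_k\le-1\le\la v,\cdot\ra$ on $C\setminus\BB[x^k;r_k]$. The balls $\BB[x^k;r_k]$ are pairwise disjoint. Therefore at each point of $C$ one of the affine pieces attains $f$, and $\partial f\ne\emptyset$ on $C$. Also $f=\la v,\cdot\ra$ near $0$, at $-v$, and at $x^k$ for $k\notin T$, whereas $f(x^k)=h_k(x^k)=k$ for $k\in T$.

Thus {\bf Q} and {\bf A2} hold and $S_*=\{-v\}$. The sequence is generated by \eqref{PSS}--\eqref{exo}, with $u^k=\nabla h_k$ for $k\in T$ and $u^k=v$ otherwise. It converges to $-v$ by Theorem \ref{main}, and yet $\limsup_kF(x^k)=+\infty$.
\end{example}

\subsection{Polyak stepsizes}

The second rule studied in \cite{BC} uses subgradients $w^k\in\partial g(x^k)$ and nonincreasing target values $s_k<F(x^k)$ with limit $\tilde s$. It sets
\begin{equation}\label{polyak}
\alpha_k=\gamma_k\frac{F(x^k)-s_k}{(\|u^k\|+\|w^k\|)^2},\qquad0<\gamma\le\gamma_k\le2-\gamma.
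\end{equation}
Theorem 2.10 of \cite{BC} uses {\bf A1} and a bound $\|w^k\|\le\rho$. In place of this bound we ask only that, for some $\rho\ge0$,
\begin{equation}\label{select}
\|w^k\|\le\max\{\rho,\|\bar w^k\|\}\qquad(k\ge1).
\end{equation}
This is no restriction on $g$. It is met by $w^k=\bar w^k$, which the previous proximal step provides, and by the subgradient of least norm.

\begin{theorem}\label{thmpolyak}
Suppose that $f$ is finite and continuous at every point of the closure of $\dom(g)$, or that {\bf A1} holds. Let $(x^k)$ be generated by {\bf PSS Method} with \eqref{polyak} and \eqref{select}, and let $\LL(\tilde s)\ne\emptyset$. Then:
\begin{itemize}
\item[\bf(a)] $(\|x^k-x\|)$ is nonincreasing for every $x\in\LL(\tilde s)$;
\item[\bf(b)] $\liminf_kF(x^k)=\tilde s$;
\item[\bf(c)] $(x^k)$ converges weakly to a point of $\LL(\tilde s)$, and under {\bf A1} also $F(x^k)\to\tilde s$.
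\end{itemize}
\end{theorem}
\begin{proof}
Put $\Delta_k:=F(x^k)-s_k$ and $\nu_k:=\|u^k\|+\|w^k\|$, so that $\alpha_k\nu_k^2=\gamma_k\Delta_k$.

{\bf(a)} This part is as in \cite{BC}. For $x\in D$, the bracket in \eqref{three} is at most $F(x)-F(x^k)+\nu_kd_k$. Since $2\alpha_k\nu_kd_k-d_k^2\le\alpha_k^2\nu_k^2$,
\begin{equation}\label{pol}
\|x^{k+1}-x\|^2\le\|x^k-x\|^2+2\alpha_k[F(x)-F(x^k)]+\gamma_k\alpha_k\Delta_k.
\end{equation}
For $x\in\LL(\tilde s)$ the right side is at most $\|x^k-x\|^2-\gamma\alpha_k\Delta_k$. This proves {\bf(a)}, and shows that $(x^k)$ is bounded and $\sum_k\alpha_k\Delta_k<+\infty$. Taking $x=x^k$ in \eqref{pol} then gives $d_k\to0$.

{\bf(b)} We have $F(x^k)>\tilde s$ for all $k$. If the claim fails, there is $\varepsilon>0$ with $\Delta_k\ge\varepsilon$ for all large $k$. Then $\sum_k\alpha_k<+\infty$ and $\nu_k\to+\infty$. Also $\sum_k\beta_k^2\le\sum_k(\alpha_k^2+2\alpha_k\Delta_k)<+\infty$.

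We claim that $(u^k)$ is bounded. This is clear under {\bf A1}. In the other case {\bf Q} holds, and Lemma \ref{stall}(a) gives $\sum_k\beta_k<+\infty$. Fix $m$, and define $y^m:=x^m$ and $y^{k+1}:=\prox_{\alpha_kg}(y^k)$ for $k\ge m$. The vectors $v^{k+1}:=(y^k-y^{k+1})/\alpha_k$ belong to $\partial g(y^{k+1})$. By monotonicity $\la v^k-v^{k+1},v^{k+1}\ra\ge0$ for $k>m$, so $\|v^{k+1}\|\le\|v^k\|$. Since $(\alpha_k)$ is summable, $(y^k)$ converges in norm. By nonexpansiveness, $\|x^k-y^k\|\le\sum_{i\ge m}\beta_i$ for $k\ge m$. As $m$ is arbitrary, $(x^k)$ is a Cauchy sequence. Its limit lies in the closure of $\dom(g)$, so $\partial f$ is bounded near it. This proves the claim.

Let $\|u^k\|\le L$ for all $k$. Then $\|w^k\|\to+\infty$, so by \eqref{select}, for all large $k$,
$$\frac{d_k}{\alpha_k}=\|u^k+\bar w^{k+1}\|\ge\|w^{k+1}\|-L\ge\max\left\{\frac{\nu_{k+1}}2,\,4L\right\}.$$
For these $k$, \eqref{ascent} gives
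$$F(x^k)-F(x^{k+1})\ge\frac{d_k^2}{2\alpha_k}\ge\frac{\alpha_k\nu_{k+1}^2}{8}.$$
Since $\nu_k\to+\infty$, we have $\nu_{k+1}\ge\nu_k$ infinitely often, and at such indices the right side is at least $\gamma\varepsilon/8$. Hence $F(x^k)\to-\infty$, a contradiction.

{\bf(c)} Fix $s>\tilde s$. For large $n$, let $m\le n$ be the last index with $F(x^m)\le s$. By {\bf(b)}, $m\to\infty$ as $n\to\infty$. Summing \eqref{pol} over $m\le k<n$ with $x=x^m$ gives
$$\|x^n-x^m\|^2\le2\sum_{k\ge m}\alpha_k\Delta_k\to0.$$
So all weak accumulation points of $(x^k)$ lie in $\LL(s)$. As $s>\tilde s$ is arbitrary, they lie in $\LL(\tilde s)$, and Fact \ref{fact}(b) gives weak convergence.

Under {\bf A1}, let $\|u^k\|\le L$ for all $k$. For large $n$ and $m<k<n$ we have $\Delta_k\ge(s-\tilde s)/2$. So \eqref{ascent} yields
$$F(x^n)\le s+2Ld_m+\frac{2L^2}{s-\tilde s}\sum_{k>m}\alpha_k\Delta_k\to s.$$
Letting $s\downarrow\tilde s$ completes the proof.
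\end{proof}

\section{Final Remarks}\label{sec3}

The boundedness assumptions in the analysis of {\bf PSS Method} serve three purposes, which the results above separate. They keep the effective stepsizes from being summable, and for this one point of continuity of $f$ suffices. They make the iterates converge weakly, and for this {\bf M} or {\bf R} suffices. They also make the values $F(x^k)$ converge. Only there does a bound on $\partial f$ remain in our hypotheses, and Example \ref{spikes} shows that it cannot simply be dropped. For a solvable problem, no bound on $\partial g$ is needed for any of the three.

Some limits of the results should be noted. We have kept the square summability of $(\beta_k)$. The constant in Corollary \ref{rate} depends on the generated sequence, so that corollary is an asymptotic rate and not a worst-case complexity bound. We do not claim that $\liminf_kF(x^k)=s_*$ under {\bf Q} alone; Theorem \ref{main}(a) takes the place of that statement. Finally, the function in Theorem \ref{counter} is finite on $\dom(g)$ and subdifferentiable at every iterate, but we have not constructed such an example with $f$ subdifferentiable on all of $\dom(g)$.

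Lemma \ref{gaps} makes no reference to the method. It would be interesting to apply it to incremental and stochastic versions, where the intermediate iterates need not belong to the domain of the whole sum.

\end{document}
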